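# A Short Proof of the Value Enhancement Property via Comparison of Linear Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning seeks a good policy from a fixed data set. Shi, Qi, Wang and Zhou (2023) update an initial policy by maximizing a triply robust criterion over a trust region. Their main theorem asserts that this update speeds up convergence to the optimal value. We give a short proof that uses neither a second-order expansion nor empirical process theory. The criterion is affine in the policy, and its coefficients are within constant factors of the optimal action gaps. Hence the regret of the update is within a constant factor of the smallest regret in the trust region.

The original proof takes for granted that the update can be compared with the optimal policy. Under that premise we obtain the theorem with a stronger conclusion: the update is exactly optimal with probability tending to one. Without the premise the printed statement can fail, as an example shows. We characterize exactly when it holds, and prove it for convex and softmax policy classes.

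## 1 Introduction

Reinforcement learning (RL; Sutton and Barto, 2018) studies how to act over time so as to collect a large cumulative reward. In applications such as mobile health, further experimentation is costly and the policy must be learned from trajectories already recorded. It is then natural to ask whether those data can also improve a policy returned by another algorithm.

Shi et al. (2023) propose such a method, called value enhanced policy optimization. It builds on the performance difference identity of Kakade and Langford (2002) and the trust region method of Schulman et al. (2015). Their main result is the value enhancement property (Theorem 2; we follow the arXiv version throughout). With $n$ observed transitions and margin exponent $\alpha$, it states that one update turns an initial regret $O_p(n^{-\kappa_0})$ into
$$O_p\{n^{-\kappa_0(2\alpha+1)/(\alpha+1)}\}+o_p(n^{-1/2}).$$

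Their proof, the only one we know of, meets two difficulties. First, the criterion approximates the value only to first order, so the remainders are split into four pieces and bounded through a margin inequality. Second, the estimation error must be controlled over the policy class, relative to the distance between policies. This is done with Berbee's coupling and a maximal inequality for VC type classes. The bounds are then combined in a self-bounding inequality for the regret.

Both difficulties disappear if the criterion is compared with the regret only up to constant factors. The loss in the criterion, relative to the optimal policy, is a linear form in the probabilities of the suboptimal actions. The regret is comparable to another such form. These probabilities are nonnegative, so it is enough to compare coefficients. Under the assumptions of Shi et al. there are boundedly many coefficients, and their targets are bounded away from zero. Consistency therefore suffices, and it follows from the Bellman equation and Chebyshev's inequality.

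The statement needs one correction. The original proof uses that the update scores at least as well as the optimal policy. However, the optimal policy can lie outside the trust region, and the theorem is false for some policy classes. We prove it whenever that comparison is valid and, more generally, under a condition that is both necessary and sufficient.

Our ingredients have a history.

- Action gaps are known to give fast rates for greedy policies (Farahmand, 2011). Hu et al. (2021) point out that tabular models satisfy the strongest margin condition, and deduce exponentially small regret.
- Lemma 1 below collects standard tabular estimates. Close versions appear in Liu et al. (2023, Section 2.1).
- The product form of the bias in Lemma 2 is the usual double robustness calculation (Kallus and Uehara, 2019; Tang et al., 2019). The estimator and its triple robustness are due to Shi et al.
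- Exact recovery of a sharp optimum from a sampled objective is familiar in stochastic programming (Shapiro and Homem-de-Mello, 2000).

What we add is the coefficient comparison for the trust region update, which works for an arbitrary feasible set of randomized policies.

Section 2 fixes the model and Section 3 recalls the algorithm. Section 4 states the results, Section 5 gives the counterexample, and Section 6 contains closing remarks. Complete proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Value function and regret

The state space $\mathcal S$ and action space $\mathcal A$ are discrete, and $x=(a,s)$ denotes an action-state pair. We observe $N$ independent copies of a trajectory with transitions $O_t=(S_t,A_t,R_t,S_{t+1})$, $0\le t<T$. Rewards are uniformly bounded. Limits are taken as $n=NT\to\infty$, and "w.p.a.1" means with probability approaching one. The model is as follows.

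**(A1)** Given the past and $(A_t,S_t)=x$, the next state has law $p(\cdot|x)$.

**(A2)** Given the past and $(A_t,S_t)=x$, the reward $R_t$ has mean $r(x)$.

**(A3)** Actions follow a fixed stationary policy, and $\{(A_t,S_t)\}$ is stationary with marginal law $p_\infty$.

All policies below are stationary. For a discount factor $\gamma\in[0,1)$, let
$$Q^\pi(x)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi\{R_t\mid (A_0,S_0)=x\},\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(a,s),$$
and $A^\pi=Q^\pi-V^\pi$. There is a policy $\pi^{\rm opt}$ that maximizes $V^\pi(s)$ at every $s$, and it satisfies $A^{\pi^{\rm opt}}\le0$ (Puterman, 1994, Section 6.2). Given a reference distribution $\nu$, define the value, the regret and the action gap by
$$\mathcal V(\pi)=\sum_s\nu(s)V^\pi(s),\qquad \mathcal R(\pi)=\mathcal V(\pi^{\rm opt})-\mathcal V(\pi),\qquad g=-A^{\pi^{\rm opt}}.$$

Shi et al. (Section 2.1) assume throughout that $\nu$ and $p_\infty$ are uniformly bounded away from zero. That is, for some constant $\rho>0$,
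$$\nu(s)\ge\rho,\qquad p_\infty(x)\ge\rho\qquad\text{for all }s,x.\tag{1}$$
Their proof uses these as bounds free of $n$, for instance in its Steps 1, 3 and 4, and so does ours. The spaces, $p$, $r$ and the policy class may vary with $n$, but (1) forces $|\mathcal A||\mathcal S|\le1/\rho$. The letter $C$ denotes constants that do not depend on $n$.

### 2.2 Additional notation

For a policy $\pi$ and a function $F$ on $\mathcal A\times\mathcal S$, put
$$(\pi F)(s)=\sum_a\pi(a|s)F(a,s),\qquad (P^\pi F)(x)=\sum_{s'}p(s'|x)(\pi F)(s').$$
The stochastic matrix $K^\pi=(1-\gamma)(I-\gamma P^\pi)^{-1}$ gives the discounted visitation probabilities and the probability ratio:
$$d^\pi(s'|x)=\sum_{a'}K^\pi\{x,(a',s')\},\qquad \omega^\pi(x';x)=\frac{K^\pi(x,x')}{p_\infty(x')}.$$
Let $d^{\pi,\nu}=\sum_{a,s}\nu(s)\pi(a|s)d^\pi(\cdot|a,s)$. This is the mixture, with weights $(1-\gamma)\gamma^t$, of the laws of $S_t$ under $\pi$ when $S_0\sim\nu$. Keeping only the term $t=0$ shows that
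$$\lambda:=(1-\gamma)\rho\le d^{\pi,\nu}(s)\le1.\tag{2}$$

## 3 Value Enhanced Policy Optimization

### 3.1 The triply robust estimator

For an initial policy $\mu$, the population criterion is
$$\eta_1(\pi,\mu)=\sum_{a,s}d^{\mu,\nu}(s)\pi(a|s)A^\mu(a,s).$$
Let $\widehat Q,\widehat\omega,\widehat d$ estimate $Q^\mu,\omega^\mu,d^\mu$. Each $\widehat d(\cdot|x)$ is nonnegative with total mass at most one, which allows truncated Monte Carlo estimates. Put
$$\widehat d^{\,\nu}=\sum_{a,s}\nu(s)\mu(a|s)\widehat d(\cdot|a,s),\qquad \widehat h=\pi\widehat Q-\mu\widehat Q.$$
Juxtaposition denotes summation over states. For example, $(\widehat d\,\widehat h)(x)=\sum_{s'}\widehat d(s'|x)\widehat h(s')$.

At a transition $(s,a,R,s')$ with $x=(a,s)$, the estimating function of Shi et al. is $\psi=\psi_1+\psi_2+\psi_3$, where
$$
\begin{aligned}
\psi_1&=\widehat d^{\,\nu}\widehat h,\\
\psi_2&=\sum_{x^*=(a^*,s^*)}\widehat d^{\,\nu}(s^*)\{\pi(a^*|s^*)-\mu(a^*|s^*)\}\,\frac{\widehat\omega(x;x^*)}{1-\gamma}\,\big\{R+\gamma(\mu\widehat Q)(s')-\widehat Q(x)\big\},\\
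\psi_3&=\sum_{x^*=(a^*,s^*)}\nu(s^*)\mu(a^*|s^*)\,\frac{\widehat\omega(x;x^*)}{1-\gamma}\,\big\{(1-\gamma)\widehat h(s)+\gamma(\mu\,\widehat d\,\widehat h)(s')-(\widehat d\,\widehat h)(x)\big\}.
\end{aligned}
$$
This is their formula after substituting $\widehat V=\mu\widehat Q$ and $\widehat A=\widehat Q-\widehat V$. All three terms are affine in $\pi$.

### 3.2 The policy update

Split the trajectories into a fixed number $\mathbb L$ of equal folds. For fold $\ell$, an initial policy $\mu=\pi_{\rm old}^{(\ell)}$ and the three nuisance estimators are fitted on the other folds. Let $\widehat\eta_1^{(\ell)}(\pi)$ be the average of the resulting $\psi$ over fold $\ell$, and let $\widehat\eta_1=\mathbb L^{-1}\sum_\ell\widehat\eta_1^{(\ell)}$.

Given a policy class $\Pi$ containing $\pi^{\rm opt}$ and a constant $\delta>0$, the update $\pi_{\rm new}$ is any maximizer of $\widehat\eta_1$ over the trust region
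$$\Pi_\delta=\Big\{\pi\in\Pi:\ \frac1{\mathbb L}\sum_{\ell,s}\widehat d^{(\ell),\nu}(s)\,\mathcal D_{\rm KL}\big(\pi_{\rm old}^{(\ell)}(\cdot|s),\pi(\cdot|s)\big)\le\delta\Big\}.$$
Here $\mathcal D_{\rm KL}(q,q')=\sum_aq(a)\log\{q(a)/q'(a)\}$. As in Shi et al., a maximizer is taken to exist.

## 4 Theory

### 4.1 Conditions and the original statement

We keep the labels of Shi et al. The first three conditions apply to each fold, with $\mu=\pi_{\rm old}^{(\ell)}$ and $\kappa_1,\kappa_2,\kappa_3\ge0$. Their expectations are over independent $X,X'\sim p_\infty$, with the estimators held fixed.

**(C1)** $\widehat Q$ is uniformly bounded and $\mathbb E|\widehat Q(X)-Q^\mu(X)|^2=O_p(n^{-2\kappa_1})$.

**(C2)** $\widehat\omega$ is uniformly bounded and $\mathbb E|\widehat\omega(X';X)-\omega^\mu(X';X)|^2=O_p(n^{-2\kappa_2})$.

**(C3)** $\mathbb E\|\widehat d(\cdot|X)-d^\mu(\cdot|X)\|_1^2=O_p(n^{-2\kappa_3})$.

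**(C4)** $\Pi$ is of VC type with index $O(n^{\kappa_4})$, where $0\le\kappa_4<\alpha/(\alpha+1)$.

**(C5)** There is only one optimal policy. For some constants $\alpha,\bar c,\bar\epsilon>0$ and $S^*\sim d^{\pi^{\rm opt},\nu}$,
$$\Pr\{0<g(a,S^*)\le\epsilon\}\le\bar c\,\epsilon^\alpha\qquad\text{for all }a\text{ and }0<\epsilon\le\bar\epsilon.$$

**(C6)** The $\beta$-mixing coefficients of $\{(S_t,A_t,R_t)\}$ decay exponentially.

The original (C2) is printed without the square. That version implies ours, since $\widehat\omega$ is bounded and $\omega^\mu\le1/\rho$.

Theorem 2 of Shi et al. assumes (C1)–(C6) and, for some $\kappa_0>0$,
$$\kappa_i+\kappa_j>\frac1{2+2\alpha}\quad(1\le i<j\le3),\qquad \max_\ell\mathcal R(\pi_{\rm old}^{(\ell)})=O_p(n^{-\kappa_0}).\tag{3}$$
It concludes that $\mathcal R(\pi_{\rm new})$ has the form
$$E_1+E_2,\qquad E_1=O_p\{n^{-\kappa_0(2\alpha+1)/(\alpha+1)}\},\quad E_2=o_p(n^{-1/2}).\tag{4}$$
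Its proof also uses
$$\widehat\eta_1(\pi_{\rm new})\ge\widehat\eta_1(\pi^{\rm opt}),\tag{5}$$
which follows from $\pi^{\rm opt}\in\Pi_\delta$ but not from $\pi^{\rm opt}\in\Pi$.

### 4.2 Properties of the updated policy

Our first result says that $\widehat\eta_1$ ranks all policies correctly, up to a constant factor in the regret. Let $\mathcal R_\delta=\inf_{\pi\in\Pi_\delta}\mathcal R(\pi)$.

**Theorem 1.** *Assume (C1)–(C3), (C5) and (C6), with at least two of $\kappa_1,\kappa_2,\kappa_3$ positive. Assume also that $\max_\ell\mathcal R(\pi_{\rm old}^{(\ell)})=o_p(1)$. Then w.p.a.1, simultaneously for all policies $\pi$ and $\pi'$,*
$$\widehat\eta_1(\pi')\ge\widehat\eta_1(\pi)\quad\Longrightarrow\quad\mathcal R(\pi')\le4\lambda^{-2}\,\mathcal R(\pi).\tag{6}$$
*In particular, w.p.a.1,*
$$\mathcal R_\delta\le\mathcal R(\pi_{\rm new})\le4\lambda^{-2}\,\mathcal R_\delta.\tag{7}$$

Under (C5) the optimal policy is deterministic (Lemma 1). Write $a_s$ for its action at $s$.

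**Theorem 2 (Value Enhancement Property).** *Assume (C1)–(C3), (C5), (C6) and (3).*

*(a) If (5) holds w.p.a.1, then $\pi_{\rm new}=\pi^{\rm opt}$ w.p.a.1. Thus (4) holds with $E_1=0$.*

*(b) In general, $\mathcal R(\pi_{\rm new})$ has the form (4) if and only if $\mathcal R_\delta$ does.*

*(c) Suppose that one of the following holds:*

- *$\Pi$ is convex and contains the initial policies.*
- *$\Pi$ contains the policies $\pi(a|s)\propto e^{\tau f(a,s)}$ for all $\tau>0$, where $c_1\le f(a_s,s)-f(a,s)\le c_2$ for all $s$ and $a\ne a_s$, with constants $c_1,c_2>0$.*

*Then $\mathcal R(\pi_{\rm new})=O_p\{\exp(-n^\kappa)\}$ for every $0<\kappa<\kappa_0$. Again (4) holds with $E_1=0$.*

Part (a) is the original theorem under the premise of its proof, with a stronger conclusion and without (C4). Part (b) covers every instance in which the original conclusion is true. Its condition only asks that the trust region contain a policy attaining the claimed rate.

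Part (c) verifies this condition without assuming (5). For a fixed model, the softmax case applies to linear or neural network scores with an unconstrained output layer, once some score in the class is uniquely maximized at the optimal actions.

## 5 A Toy Example

We show that (C1)–(C6) and (3) alone do not imply (4). Take one state, actions $\{0,1\}$, rewards $R_t=A_t$ and a uniform behavior policy. Let $\pi_\epsilon$ choose action $0$ with probability $\epsilon$. Then $\pi^{\rm opt}=\pi_0$ and $\mathcal R(\pi_\epsilon)=\epsilon/(1-\gamma)$.

Put $\epsilon=n^{-1/4}$ and $\Pi=\{\pi_0,\pi_\epsilon\}$. Start every fold from $\pi_\epsilon$ and use the exact nuisance functions. The data are independent and the only nonzero gap is $1$. So all the conditions hold, with $\alpha=1$, $\kappa_0=1/4$, $\kappa_1=\kappa_2=\kappa_3=1/2$ and $\kappa_4=0$.

Since $\mathcal D_{\rm KL}(\pi_\epsilon,\pi_0)=\infty$, we have $\Pi_\delta=\{\pi_\epsilon\}$ for every $\delta$. Therefore $\mathcal R(\pi_{\rm new})=n^{-1/4}/(1-\gamma)$, whereas (4) would give $O_p(n^{-3/8})$.

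## 6 Discussion

The proof of Theorem 1 never uses independence between a fold and its nuisance estimators. It therefore also applies to a fixed number of repeated updates on the same data, provided its conditions hold at each round.

Like the original theorem, our results concern discrete models satisfying (1). We make no claim for continuous state spaces. Under (1), the margin condition implies a uniform action gap for every $\alpha$, which is why $\alpha$ is absent from our rates.

The comparison also works without invoking the uniform gap, and it then explains the threshold in (3). Let $\xi$ be the largest coefficient error, defined in (9) below. By Lemmas 1 and 2 and (3),
$$\xi=O_p(n^{-\kappa_0})+o_p\{n^{-1/(2+2\alpha)}\}.$$
The bounds $\lambda g/2\le\widehat g\le2g$ of the proof hold at every suboptimal pair with $g\ge2\xi/\lambda$. By (C5) and (2), w.p.a.1 at most $C\xi^\alpha$ such pairs fail this last inequality, and on each of them $g$ and $|\widehat g|$ are at most $C\xi$. So (10), and hence (6), hold up to the additive term
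$$C\xi^{1+\alpha}=O_p\{n^{-(1+\alpha)\kappa_0}\}+o_p(n^{-1/2}).$$
This is of the form (4), because $1+\alpha\ge(2\alpha+1)/(\alpha+1)$.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We state two lemmas, deduce the theorem, and then prove the lemmas in two steps. Let
$$B=\{(a,s):g(a,s)>0\},\qquad w(\pi)=\sum_{(a,s)\in B}\pi(a|s)g(a,s).$$

**Lemma 1.** *For every policy $\pi$,*
$$\lambda w(\pi)\le(1-\gamma)\mathcal R(\pi)\le w(\pi),\qquad \|A^\pi+g\|_\infty\le\mathcal R(\pi)/\rho.$$
*Under (C5), each $g(\cdot,s)$ has a single zero $a_s$, and $\pi^{\rm opt}(a_s|s)=1$. Moreover, $g\ge\Delta:=\min\{\bar\epsilon,(\lambda/\bar c)^{1/\alpha}\}$ on $B$.*

**Lemma 2.** *Under (C1)–(C3) and (C6), for each $\ell$, with the supremum over all policies,*
$$\sup_\pi\big|\widehat\eta_1^{(\ell)}(\pi)-\eta_1(\pi,\pi_{\rm old}^{(\ell)})\big|=O_p\Big(n^{-1/2}+\sum_{1\le i<j\le3}n^{-\kappa_i-\kappa_j}\Big).$$

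For $(a,s)\in B$, let $\pi^{a,s}$ be the policy that plays $a$ at $s$ and agrees with $\pi^{\rm opt}$ elsewhere. Put $\widehat g(a,s)=\widehat\eta_1(\pi^{\rm opt})-\widehat\eta_1(\pi^{a,s})$. Every policy satisfies $\pi-\pi^{\rm opt}=\sum_B\pi(a|s)(\pi^{a,s}-\pi^{\rm opt})$. As $\widehat\eta_1$ is affine,
$$\widehat\eta_1(\pi^{\rm opt})-\widehat\eta_1(\pi)=\sum_{B}\pi(a|s)\,\widehat g(a,s).\tag{8}$$

Let $\bar d=\mathbb L^{-1}\sum_\ell d^{\pi_{\rm old}^{(\ell)},\nu}$, which takes values in $[\lambda,1]$ by (2). The bound in Lemma 2 is $o_p(1)$, and Lemma 1 gives $\|A^{\pi_{\rm old}^{(\ell)}}+g\|_\infty=o_p(1)$. Hence, uniformly in $\pi$,
$$\widehat\eta_1(\pi)=-\sum_B\bar d(s)\pi(a|s)g(a,s)+o_p(1).$$
Evaluating this at $\pi^{\rm opt}$ and $\pi^{a,s}$ gives
$$\xi:=\max_B|\widehat g(a,s)-\bar d(s)g(a,s)|=o_p(1).\tag{9}$$

So w.p.a.1 we have $\xi\le\lambda\Delta/2$, and then $\lambda g/2\le\widehat g\le2g$ on $B$. On this event, (8) yields
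$$\frac\lambda2\,w(\pi)\le\widehat\eta_1(\pi^{\rm opt})-\widehat\eta_1(\pi)\le2w(\pi)\qquad\text{for every }\pi.\tag{10}$$
If $\widehat\eta_1(\pi')\ge\widehat\eta_1(\pi)$, then (10) and Lemma 1 give
$$(1-\gamma)\mathcal R(\pi')\le w(\pi')\le\frac4\lambda\,w(\pi)\le\frac4{\lambda^2}(1-\gamma)\mathcal R(\pi).$$
This is (6). Taking $\pi'=\pi_{\rm new}\in\Pi_\delta$ and the infimum over $\pi\in\Pi_\delta$ gives (7). ∎

**Step 1: proof of Lemma 1.** Write $V^{\rm opt}$ and $Q^{\rm opt}$ for the functions of $\pi^{\rm opt}$. By the Bellman equation,
$$g(A_t,S_t)=\mathbb E\{V^{\rm opt}(S_t)-R_t-\gamma V^{\rm opt}(S_{t+1})\mid A_t,S_t\}.$$
Multiply by $\gamma^t$, take expectations under $\pi$ with $S_0\sim\nu$, and sum over $t$. The right side telescopes to $\mathcal R(\pi)$, which gives the identity of Kakade and Langford,
$$(1-\gamma)\mathcal R(\pi)=\sum_Bd^{\pi,\nu}(s)\pi(a|s)g(a,s).$$
The first claim follows from (2).

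The function $V^{\rm opt}-V^\pi$ is nonnegative with $\nu$-mean $\mathcal R(\pi)$, so its values lie in $[0,\mathcal R(\pi)/\rho]$. The same is then true of
$$(Q^{\rm opt}-Q^\pi)(x)=\gamma\sum_{s'}p(s'|x)(V^{\rm opt}-V^\pi)(s').$$
The first function minus the second equals $A^\pi+g$, which proves the second claim.

By the first claim, a policy is optimal exactly when it puts no mass on $B$. Uniqueness therefore leaves one zero of $g(\cdot,s)$ at each $s$. Finally, let $(a,s)\in B$ and suppose $\epsilon=g(a,s)\le\bar\epsilon$. Then (2) and (C5) give
$$\lambda\le\Pr(S^*=s)\le\Pr\{0<g(a,S^*)\le\epsilon\}\le\bar c\,\epsilon^\alpha.$$
Hence $g\ge\Delta$ on $B$. ∎

**Step 2: proof of Lemma 2.** Fix a fold, put $\mu=\pi_{\rm old}^{(\ell)}$, and write $Q,\omega,d,d^\nu,P,K$ for the quantities of $\mu$. With $h=\pi Q-\mu Q$ we have $\eta_1(\pi,\mu)=d^\nu h$. By (1) and (C1)–(C3), the errors
$$e_1=\|\widehat Q-Q\|_\infty,\qquad e_2=\|\widehat\omega-\omega\|_\infty,\qquad e_3=\max_x\|\widehat d(\cdot|x)-d(\cdot|x)\|_1$$
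satisfy $e_i=O_p(n^{-\kappa_i})$. Below, $\mathbb E\psi$ is the integral over a generic transition, with $\mu$ and the estimators held fixed. All bounds are uniform in $\pi$.

*Sampling error.* As a function of $O_t$, $\psi$ is a linear combination of the functions
$$\mathbb I\{(A_t,S_t)=x,\ S_{t+1}=s'\}\qquad\text{and}\qquad R_t\,\mathbb I\{(A_t,S_t)=x\},$$
with coefficients bounded by $C$. There are at most $2\rho^{-2}$ such functions. They are bounded, they do not involve the estimators, and by (A1)–(A3) their means do not depend on $t$.

Bounded variables $U,U'$ that depend on parts of a trajectory separated by lag $q$ satisfy $|{\rm Cov}(U,U')|\le4\|U\|_\infty\|U'\|_\infty\beta(q)$. This is the covariance inequality of Ibragimov (1962), since $\beta(q)$ dominates the strong mixing coefficient. By (C6) and independence across trajectories, the fold average of each function above has variance $O(1/n)$. Chebyshev's inequality gives
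$$\sup_\pi|\widehat\eta_1^{(\ell)}(\pi)-\mathbb E\psi|=O_p(n^{-1/2}).$$

*Bias.* We have $p_\infty(x)\omega(x;x^*)=K(x^*,x)$ and $K(I-\gamma P)=(1-\gamma)I$. So every function $F$ satisfies
$$\sum_xp_\infty(x)\frac{\widehat\omega(x;x^*)}{1-\gamma}\{(I-\gamma P)F\}(x)=F(x^*)+O(e_2\|F\|_\infty).\tag{11}$$
Viewing $\widehat h$ as a function of $(a,s)$, we have the Bellman equations
$$(I-\gamma P)Q=r,\qquad (I-\gamma P)(d\widehat h)=(1-\gamma)\widehat h.$$
Given $x$, the last factor in $\psi_2$ therefore has mean $\{(I-\gamma P)(Q-\widehat Q)\}(x)$. The last factor in $\psi_3$ has mean $\{(I-\gamma P)(d\widehat h-\widehat d\,\widehat h)\}(x)$. Applying (11) to each gives
$$\mathbb E\psi_2=\widehat d^{\,\nu}(h-\widehat h)+O(e_1e_2),\qquad \mathbb E\psi_3=(d^\nu-\widehat d^{\,\nu})\widehat h+O(e_2e_3).$$
Adding $\psi_1=\widehat d^{\,\nu}\widehat h$, we obtain
$$\mathbb E\psi-d^\nu h=-(d^\nu-\widehat d^{\,\nu})(h-\widehat h)+O(e_1e_2+e_2e_3).$$
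The first term on the right is at most $2e_1e_3$ in absolute value. Together with the sampling bound, this proves the lemma. ∎

### A.2 Proof of Theorem 2

Condition (3) implies the hypotheses of Theorem 1. Note that a variable which vanishes w.p.a.1 is $o_p(n^{-1/2})$.

(a) Apply (6) with $\pi'=\pi_{\rm new}$ and $\pi=\pi^{\rm opt}$. Then $\mathcal R(\pi_{\rm new})=0$ w.p.a.1, so $\pi_{\rm new}=\pi^{\rm opt}$ by Lemma 1.

(b) By (7), w.p.a.1 each of $\mathcal R(\pi_{\rm new})$ and $\mathcal R_\delta$ is a bounded random multiple of the other. Multiplying $E_1$ and $E_2$ by a bounded factor preserves their orders, and the exceptional event is absorbed in $E_2$.

(c) Put $u=n^\kappa$. In both cases there is a $\pi\in\Pi$ such that
$$e^{-Cu}\,\pi_{\rm old}^{(\ell)}(a|s)\le\pi(a|s)\le e^{-u}\qquad\text{for all }(a,s)\in B\text{ and all }\ell.$$
In the convex case, take $\pi=(1-e^{-u})\pi^{\rm opt}+e^{-u}\,\mathbb L^{-1}\sum_\ell\pi_{\rm old}^{(\ell)}$. In the softmax case, take $\tau=u/c_1$, so that $|\mathcal A|^{-1}e^{-c_2u/c_1}\le\pi(a|s)\le e^{-u}$ on $B$.

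For large $n$ and all $s$ and $\ell$, it follows that
$$\mathcal D_{\rm KL}\big(\pi_{\rm old}^{(\ell)}(\cdot|s),\pi(\cdot|s)\big)\le Cu\sum_{a\ne a_s}\pi_{\rm old}^{(\ell)}(a|s)-\log(1-|\mathcal A|e^{-u}).$$
By Lemma 1 the sum is at most $\mathcal R(\pi_{\rm old}^{(\ell)})/(\rho\Delta)$. The right side is thus $O_p(n^{\kappa-\kappa_0})+o(1)=o_p(1)$, so $\pi\in\Pi_\delta$ w.p.a.1. Lemma 1 also gives $\mathcal R(\pi)\le w(\pi)/(1-\gamma)\le Ce^{-u}$. By (7), $\mathcal R(\pi_{\rm new})\le Ce^{-u}$ w.p.a.1. ∎

## References

Farahmand, A.-m. (2011). Action-gap phenomenon in reinforcement learning. *Advances in Neural Information Processing Systems* 24.

Hu, Y., Kallus, N. and Uehara, M. (2021). Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications* 7, 349–382.

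Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *International Conference on Machine Learning*.

Kallus, N. and Uehara, M. (2019). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. arXiv:1909.05850.

Liu, J., Li, W., Lin, D., Wei, K. and Zhang, Z. (2023). On the convergence of projected policy gradient for any constant step sizes. arXiv:2311.01104, version of September 2024.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Schulman, J., Levine, S., Abbeel, P., Jordan, M. and Moritz, P. (2015). Trust region policy optimization. *International Conference on Machine Learning*.

Shapiro, A. and Homem-de-Mello, T. (2000). On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM Journal on Optimization* 11, 70–86.

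Shi, C., Qi, Z., Wang, J. and Zhou, F. (2023). Value enhancement of reinforcement learning via efficient and robust trust region optimization. arXiv:2301.02220. Also in *Journal of the American Statistical Association*.

Sutton, R. S. and Barto, A. G. (2018). *Reinforcement Learning: An Introduction*, 2nd edn. MIT Press.

Tang, Z., Feng, Y., Li, L., Zhou, D. and Liu, Q. (2019). Doubly robust bias reduction in infinite horizon off-policy estimation. arXiv:1910.07186.
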